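# Dimension as a Perk: The Privacy Plateau of Over-the-Air Federated Learning with Smooth Non-Convex Losses

Claude

*Autonomous unpublished manuscript*

*Abstract*—In over-the-air federated learning (AirFL), receiver noise acts as a privacy mechanism. Liang, Wen, Wu and Xing showed that, for smooth non-convex losses on a domain of diameter $D$, the user-level Rényi privacy loss of the final model reaches a plateau. At order $\alpha$, their plateau is at least $\alpha D^2/(2\tau^2)$, where $\tau^2$ is the noise variance per coordinate. We show that when the domain is a ball in $\mathbb R^d$, the noise also makes the projection contractive, so the plateau falls as the dimension grows. Let $b$ be the sensitivity of one round, let $\kappa$ be the Lipschitz constant of the aggregated update, and put $\gamma=d\tau^2/D^2$. For $96\kappa\le\gamma\le1$, we prove a bound $O(\alpha b^2D^2/(d\tau^4))$ at all orders and all horizons. When this bound is of order $\alpha$, it improves the known plateaus, including those for convex losses, by a factor of order at least $\sqrt d$. We then determine the worst-case plateau exactly as $d\to\infty$ and find a sharp threshold. If $\gamma>\kappa$, the entire training costs as much privacy as an explicit finite number of rounds. If $\gamma\le\kappa$, composition over all rounds is tight. These results give a receive beamforming rule that guarantees privacy at every horizon without artificial noise.

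## I. Introduction

Federated learning (FL) trains a shared model on data that remain on users' devices [2]. In its over-the-air form, AirFL, the wireless devices (WDs) transmit simultaneously, and the base station (BS) recovers the sum of their updates from the superposed signal [3]. The recovered sum carries Gaussian noise, which can supply differential privacy (DP).

Several works have used this noise. Liu and Simeone [4] identified conditions under which it gives DP at no cost to training, and Liu *et al.* [5] studied a multi-antenna BS. Their bounds grow with the number of rounds $T$. Liang *et al.* [1, Proposition 3.1] obtained a bound that stops growing, assuming smooth losses, a bounded domain, and release of the final model only. However, that bound is small only when the noise in each coordinate is comparable to the diameter of the whole domain.

Sharper plateaus are known outside the wireless literature, mostly through privacy amplification by iteration [6]. Altschuler and Talwar [7] treated convex losses, and Bok *et al.* [8] refined their analysis to Gaussian DP. Without convexity, Asoodeh and Diaz [9] used one-step contraction of the hockey-stick divergence, while Chien and Li [10] and Bravo *et al.* [11] optimized shifts over many steps. Recently, Daeijavad and Asoodeh [12] showed that non-convex projected iterations can take exponentially long to forget their starting point. All of these upper bounds use only the diameter and convexity of the domain, and the lower bounds in [7], [12] are one-dimensional.

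This paper uses the dimension of the model. The noise of one round has total energy $d\tau^2$, so it soon drives the model to the boundary of a ball. Each projection then rescales the model and shrinks what every user contributed earlier. The main contributions are as follows.

- We prove a convergent Rényi DP bound in which the diameter in the plateau of [1] is replaced by a discounted sum of one user's own contributions (Proposition 3.1). It covers clipping, local steps, partial participation and time-varying fading.
- We compute the exact worst-case plateau as $d\to\infty$. A plateau that is bounded in the dimension exists if and only if $d\tau^2>\kappa D^2$ (Theorem 4.1).
- We derive a beamforming rule, and a condition for DP as a perk, that do not accumulate over rounds (Corollary 4.1).

Table I compares the plateaus for constant parameters and full participation, with $96\kappa\le\gamma\le1$. It uses $E\triangleq b^2D^2/(d\tau^4)$.

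**Table I.** Rényi DP bound divided by $\alpha$ as $T\to\infty$, up to constants.

| Analysis | Losses | Plateau |
|---|---|---|
| Liang *et al.* [1] | smooth | at least $D^2/\tau^2=d/\gamma$ |
| Chien and Li [10] | smooth | at least $(bD+\kappa D^2)/\tau^2=\sqrt{dE}+d\kappa/\gamma$ |
| [7], [8] | smooth, convex | $bD/\tau^2=\sqrt{dE}$ |
| This paper (ball) | smooth | $E$ |

Contraction caused by a curved boundary is known for reflected Brownian motion; see Burdzy *et al.* [14]. Here we need a discrete-time estimate that is linear in $d$, tolerates non-convex drift, and survives the exponential changes of measure that DP involves.

Sec. II describes the system. Sec. III contains the privacy analysis, and Sec. IV gives the exact threshold and the beamforming rule. Sec. V evaluates the bounds, and Sec. VI concludes. Longer proofs are in the appendices.

*Notation*—The Euclidean norm is $\|\cdot\|$, and $F$ is the standard normal distribution function. For a function $u$, $\operatorname{Lip}(u)$ is its Lipschitz constant and $\operatorname{osc}(u)=\sup u-\inf u$. We write $\operatorname{clip}_c(x)=x\min\{1,c/\|x\|\}$.

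## II. System Model and Problem Formulation

We use the AirFL-DP protocol of [1].

### A. Learning Protocol

There are $n$ WDs. In round $t\in\{0,\dots,T-1\}$, a set $\mathcal I^{(t)}$ of $rn$ devices is active. Each starts from the global model $\theta^{(t)}\in\mathbb R^d$ and takes $Q$ mini-batch gradient steps of size $\eta$ on the loss $\ell$, reaching $\theta_i^{(t,Q)}$. Its update is $\Delta_i^{(t)}=(\theta^{(t)}-\theta_i^{(t,Q)})/\eta$.

### B. Communication Model

WD $i$ sends $s_i^{(t)}\operatorname{clip}_c(\Delta_i^{(t)})$ over the channel $\boldsymbol h_i^{(t)}$, and the BS applies a combiner $\boldsymbol w^{(t)}\ne0$. The effective gain is $g_i^{(t)}=(\boldsymbol w^{(t)})^H\boldsymbol h_i^{(t)}s_i^{(t)}$. The model is updated by

$$
\theta^{(t+1)}=\Pi\Big(\theta^{(t)}-\frac{\eta}{rn}\sum_{i\in\mathcal I^{(t)}}g_i^{(t)}\operatorname{clip}_c(\Delta_i^{(t)})+\tau_tZ_t\Big),\qquad \tau_t=\frac{\eta\sigma\|\boldsymbol w^{(t)}\|}{rn}, \tag{1}
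$$

where the $Z_t\sim\mathcal N(0,I_d)$ are independent and $\Pi$ is the projection onto the domain $\mathcal K$. As in the calculations of [1], gains and noise are treated as real. If the BS takes the real part of a circularly symmetric signal, use $\operatorname{Re}g_i^{(t)}$ and $\sigma^2/2$ instead.

The bounded domain of [1] has to be enforced by the BS, because Gaussian noise leaves every bounded set. We enforce it by projection onto a ball, as in the related work [13].

### C. Privacy Model

The attacker sees $\theta^{(T)}$ and no intermediate model. Active sets, channels and transceiver coefficients are independent of the data. We condition on them, so the attacker may know them.

Two datasets are *user-adjacent* if they differ only in the data of one user $i^*$. This includes adding or removing that user's data, with an empty user sending zero.

## III. Privacy Analysis

### A. Preliminaries

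*Definition 3.1 (Rényi and Gaussian DP [15], [16]):* A mechanism is $(\alpha,\epsilon')$-RDP if its output laws on user-adjacent datasets have Rényi divergence $D_\alpha(\mathbb P\|\mathbb P')\le\epsilon'$. Let $\mathsf G(\mathbb P,\mathbb P')$ be the least $\mu\ge0$ such that

$$
\mathbb P(S)\le F\big(F^{-1}(\mathbb P'(S))+\mu\big)\quad\text{for all events }S .
$$

The mechanism is $\mu$-GDP if $\mathsf G\le\mu$ on user-adjacent datasets.

We apply $\mathsf G$ to random variables through their laws. It is symmetric, obeys the triangle inequality, and does not increase under post-processing. Since $q\mapsto F(F^{-1}(q)+\mu)$ is concave, a bound $\mathsf G\le\mu$ survives averaging over a common random variable.

*Lemma 3.1 ([15], [16]):*

1. Suppose that, given its predecessors, each vector in a finite sequence is Gaussian with identity covariance and a mean of norm at most a constant $m_t$. Then the sequence is within $\mathsf G$-distance $(\sum_tm_t^2)^{1/2}$ of an i.i.d. standard Gaussian sequence.
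2. If $\mathsf G\le\mu$, then $D_\alpha\le\alpha\mu^2/2$ for all $\alpha>1$. A $\mu$-GDP mechanism is $(\epsilon,\delta)$-DP with $\epsilon=\mu^2/2+\mu\sqrt{2\log(1/\delta)}$.

### B. User-Level Privacy Guarantee

*Assumption 1 (Smoothness):* For every sample, the gradient of the loss is $L$-Lipschitz on $\mathbb R^d$.

*Assumption 2 (Bounded Domain):* $\mathcal K=\{\theta:\|\theta\|\le R\}$, with diameter $D=2R$, and $d\ge12$.

Define

$$
\kappa_t=\frac{(1+\eta L)^Q-1}{rn}\sum_{i\in\mathcal I^{(t)}}|g_i^{(t)}|,\qquad
b_t=\frac{2\eta c\,|g_{i^*}^{(t)}|}{rn}\mathbf 1\{i^*\in\mathcal I^{(t)}\},\qquad
\gamma_t=\frac{d\tau_t^2}{D^2}.
$$

We also condition on the random seeds that select the mini-batches. No bound below depends on them. The recursion (1) becomes

$$
Y_t=\psi_t(X_t)+\tau_tZ_t,\qquad X_{t+1}=\Pi Y_t=\frac{Y_t}{a(Y_t)},\qquad a(y)\triangleq\max\Big\{1,\frac{\|y\|}{R}\Big\}, \tag{2}
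$$

with deterministic maps $\psi_t$. Primes denote the corresponding objects for the adjacent dataset. We have

$$
\operatorname{Lip}(\psi_t-\mathrm{id})\le\kappa_t,\qquad \operatorname{Lip}(\psi_t'-\mathrm{id})\le\kappa_t,\qquad \sup_x\|\psi_t(x)-\psi_t'(x)\|\le b_t. \tag{3}
$$

Indeed, if $l_q$ is the Lipschitz constant of the displacement after $q$ local steps, then $l_0=0$ and $l_{q+1}\le l_q+\eta L(1+l_q)$. Hence $l_Q\le(1+\eta L)^Q-1$. Clipping is 1-Lipschitz and has norm at most $c$, which gives (3). We call any maps with $\operatorname{Lip}(\psi_t-\mathrm{id})\le\kappa_t$ *admissible*.

For a block of rounds $B=\{t_0,\dots,t_1-1\}$, put

$$
\Lambda_B=\prod_{t\in B}(1+\kappa_t),\qquad V_B=\sum_{t\in B}\tau_t^2\prod_{j=t_0}^{t}(1+\kappa_j)^{-2},\qquad \Gamma_B=\prod_{t\in B}\frac{1+\kappa_t}{a(Y_t)} .
$$

The random factor $\Gamma_B$ weighs the expansion caused by the loss against the shrinkage caused by projection. Let $\beta_p(B)$ be the supremum of $(\mathbb E\Gamma_B^p)^{1/p}$ over starting points in $\mathcal K$ and admissible maps. The next lemma controls a moment of order proportional to $d$.

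*Lemma 3.2 (Noise-Driven Contraction):* If $\kappa_t\le1$ on $B$, then

$$
\beta_{d/3}(B)\le5^{1/4}\Lambda_B\prod_{t\in B}\Big((1-\kappa_t)^2+\tfrac45\gamma_t\Big)^{-1/4}.
$$

*Proof:* See Appendix B. ∎

We use this estimate by propagating the attacker's test backward in time. For bounded measurable $u:\mathcal K\to\mathbb R$, define

$$
\mathcal T_Bu(x)=\log\mathbb E\big[e^{u(X_{t_1})}\mid X_{t_0}=x\big].
$$

We call $B$ *halving* if $\operatorname{Lip}(\mathcal T_Bu)\le\frac12\operatorname{Lip}(u)$ for all Lipschitz $u$ and all admissible maps. Tracking log-Lipschitz constants is a familiar device for transfer operators [17], and part 1 below is a Harnack inequality of Wang's type [18].

*Lemma 3.3 (Halving Criterion):*

1. $\operatorname{Lip}(\mathcal T_Bu)\le\sqrt{2\operatorname{osc}(u)/V_B}$.
2. If $\beta_p(B)\exp\big(8D^2/(pV_B)\big)\le\frac12$ for some $p\ge1$, then $B$ is halving.

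*Lemma 3.4 (Discounted Accumulation):* Partition the rounds into consecutive blocks $B_0,\dots,B_J$, numbered backward so that $B_0$ contains the last round. If $B_1,\dots,B_{J-1}$ are halving, then

$$
\mathsf G(X_T,X_T')\le\Big(\sum_{t\in B_0}\frac{b_t^2}{\tau_t^2}\Big)^{1/2}+\frac{15}{2\sqrt{V_{B_0}}}\sum_{j=1}^J2^{-j}\Lambda_{B_j}\sum_{t\in B_j}b_t .
$$

*Proof:* Both lemmas are proved in Appendix C. ∎

These lemmas yield the main privacy bound.

*Proposition 3.1 (Privacy Guarantee for AirFL-DP):* Let Assumptions 1 and 2 hold, and partition the rounds as in Lemma 3.4. Suppose that

$$
\sum_{t\in B_j}\kappa_t\le\frac12\quad(0\le j\le J),\qquad\sum_{t\in B_j}\log(1+\gamma_t)\ge24\quad(1\le j<J). \tag{4}
$$

Then AirFL-DP is $\mu$-GDP for user $i^*$, and hence $(\alpha,\alpha\mu^2/2)$-RDP for every $\alpha>1$, with

$$
\mu=\Big(\sum_{t\in B_0}\frac{b_t^2}{\tau_t^2}\Big)^{1/2}+\frac{21\sum_{j=1}^J2^{-j}\sum_{t\in B_j}b_t}{\big(\sum_{t\in B_0}\tau_t^2\big)^{1/2}} . \tag{5}
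$$

*Proof:* The first condition in (4) gives, for each block,

$$
\Lambda_B\le\sqrt e,\qquad V_B\ge e^{-1}\sum_{t\in B}\tau_t^2,\qquad\prod_{t\in B}(1-\kappa_t)\ge\tfrac12 .
$$

Suppose the second condition holds as well, and take $p=d/3$. Then $\sum_B\gamma_t\ge24$, so $V_B\ge24D^2/(ed)$ and $8D^2/(pV_B)\le e$. Moreover,

$$
(1-\kappa_t)^2+\tfrac45\gamma_t\ge(1-\kappa_t)^2(1+\gamma_t)^{4/5}.
$$

Lemma 3.2 therefore gives $\beta_p(B)\le\sqrt e\,(20e^{-19.2})^{1/4}<e^{-3.5}$. Since $e^{e-3.5}<\frac12$, the block is halving by Lemma 3.3. Now apply Lemma 3.4 and use $15e/2<21$. ∎

*Corollary 3.1 (Convergent Bound):* Suppose $b_t\le b$, $\kappa_t\le\kappa$ and $\tau_t\ge\tau$ for all rounds and users. Put $\gamma=d\tau^2/D^2$ and $k=\lceil24/\log(1+\gamma)\rceil$, so that $k\le24/\gamma+13$. If $k\kappa\le\frac12$, then AirFL-DP is $\mu$-GDP and $(\alpha,\epsilon')$-RDP with

$$
\epsilon'=\frac{\alpha\mu^2}{2}=\frac{\alpha b^2}{2\tau^2}\min\{T,\;500k\}. \tag{6}
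$$

The condition $k\kappa\le\frac12$ holds whenever $\kappa\le1/52$ and $\gamma\ge96\kappa$.

*Proof:* The bound with $T$ is composition (Lemma A.2). For $T>k$, use blocks of length $k$, with the earliest possibly shorter. Then (5) gives $\mu\le22\sqrt k\,b/\tau$. The estimate on $k$ follows from $\log(1+\gamma)\ge2\gamma/(2+\gamma)$, and it implies the last claim. ∎

Under channel inversion with constant $\|\boldsymbol w^{(t)}\|=w$, the prefactor in (6) is $2\alpha c^2/(\sigma^2w^2)$, as in [1] with $r=1$. The plateau of [1] charges for at least $D^2/b^2$ such rounds, for every $r$. Bound (6) charges for $O(1+D^2/(d\tau^2))$ rounds. We do not use amplification by secret device sampling, and we do not claim the additional factor $r$ in the linear branch of [1].

*Remark 3.1 (Other domains):* For an arbitrary convex domain of diameter $D$, (5) still holds if the second condition in (4) is replaced by $\sum_{B_j}\tau_t^2\ge24D^2$. Lemma A.2, part 1 of Lemma 3.3 and Lemma 3.4 need only convexity. They give

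$$
\operatorname{Lip}(\mathcal T_Bu)\le\sqrt2\operatorname{osc}(u)/\sqrt{V_B}.
$$

For $\operatorname{osc}(u)\ge1$, this is part 1 of Lemma 3.3. Otherwise, bound the difference of log-expectations by $e^{\operatorname{osc}(u)}-1$ times the total variation distance, which is at most $\mathsf G/\sqrt{2\pi}$. Since $V_B\ge8D^2$, the block is halving. The curvature of the ball thus reduces the required noise by the factor $d$.

## IV. Exact Threshold and Receive Beamforming for Free-DP AirFL

### A. The Plateau in High Dimension

Fix $\alpha>1$, $\kappa\in(0,1)$, $\gamma>0$ and $\mu_1>0$, and write $\tau^2=\gamma D^2/d$. Let $\mathcal E_d(T)$ be the supremum of $D_\alpha$ between the outputs on user-adjacent datasets. The supremum is over all $T$-round instances of AirFL-DP in dimension $d$ that satisfy Assumptions 1 and 2 and

$$
\kappa_t\le\kappa,\qquad\tau_t\ge\tau,\qquad b_t\le\mu_1\tau .
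$$

*Theorem 4.1:*

1. If $\gamma>\kappa$, then
$$
\lim_{d\to\infty}\sup_{T\ge1}\mathcal E_d(T)=\frac{\alpha\mu_1^2}{2}\cdot\frac{1+\rho}{1-\rho},\qquad\rho=\frac{1+\kappa}{\sqrt{(1-\kappa)^2+4\gamma}}<1 . \tag{7}
$$
2. If $\gamma\le\kappa$, then $\lim_{d\to\infty}\mathcal E_d(T)=\alpha\mu_1^2T/2$ for every $T$.

*Proof:* The argument has three parts.

1. **Variance balance.** The variance of the model cannot exceed $R^2$, which forces a lower bound on the shrinkage factors $a(Y_t)$.
2. **Shift allocation.** An invariant of the resulting scalar recursion gives shifts that hide one user's contributions at cost (7).
3. **Converse.** A quadratic saddle attains the bound. It repels in the user's direction and absorbs noise in all other directions.

Appendix D proves the upper bound and Appendix E proves the converse. ∎

The effective number of rounds in (7) is

$$
\frac{1+\rho}{1-\rho}=\frac{\big(1+\kappa+\sqrt{(1-\kappa)^2+4\gamma}\big)^2}{4(\gamma-\kappa)}\ge\max\Big\{1,\frac1\gamma\Big\}. \tag{8}
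$$

It is close to $1/(\gamma-\kappa)$ when $\gamma$ is small. In particular, the order of the plateau in Corollary 3.1 is optimal. The expression $(1+\rho)/(1-\rho)$ is the one Bok *et al.* [8] found for strongly convex losses with contraction factor $\rho$. Here the losses are non-convex, and the channel noise produces the contraction.

### B. Receive Beamforming

Use channel inversion, $g_i^{(t)}=1$, so that $b=2\eta c/(rn)$ and $\kappa=(1+\eta L)^Q-1$. With power budget $P$, a combiner is feasible if $|\boldsymbol w^H\boldsymbol h_i^{(t)}|\ge c/\sqrt{dP}$ for all active $i$.

*Corollary 4.1:* Let $\kappa\le1/52$, fix a target $\mu>0$, and set

$$
\tau_\star^2=\max\Big\{\frac{96\kappa D^2}{d},\ \frac{155\,bD}{\mu\sqrt d},\ \Big(\frac{115\,b}{\mu}\Big)^2\Big\},\qquad w_\star=\frac{rn\tau_\star}{\eta\sigma}. \tag{9}
$$

For any feasible combiners $\boldsymbol w_0^{(t)}$, the combiners

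$$
\boldsymbol w^{(t)}=\max\big\{1,\,w_\star/\|\boldsymbol w_0^{(t)}\|\big\}\,\boldsymbol w_0^{(t)}
$$

are feasible and make AirFL-DP $\mu$-GDP for every $T$.

*Proof:* Enlarging a combiner preserves feasibility, and $\tau_t\ge\tau_\star$. Corollary 3.1 applies and bounds the squared GDP parameter by

$$
\frac{12000\,b^2D^2}{d\tau_\star^4}+\frac{6500\,b^2}{\tau_\star^2}\le\mu^2 . \qquad ∎
$$

By Theorem 4.1 and (8), all three terms of the noise floor (9) are necessary up to constants in the high-dimensional limit. The plateau of [10] requires $\tau^2\ge(\kappa D^2+bD)/\mu^2$. For fixed $\mu$, (9) divides these two terms by $d$ and $\sqrt d$, up to constants.

*Remark 4.1 (DP as a perk at every horizon):* Write the norm of a combiner designed without privacy constraints as $\|\boldsymbol w_0^{(t)}\|^2=c^2\omega_t/(dP)$. For zero-forcing, $\omega_t$ depends only on the channels. No rescaling is needed if

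$$
\frac P{\sigma^2}\le\frac{b^2\min_t\omega_t}{4d\tau_\star^2}.
$$

The corresponding threshold in [1, Eq. (52)] is inversely proportional to $\sum_t1/\omega_t$. It therefore decays as $1/T$ when the channels have comparable strength.

## V. Numerical Illustration

We evaluate the formulas at the model size $d=582{,}026$ used in [1]. No training experiment is involved. Take $r=Q=1$, $\kappa=10^{-4}$, $\gamma=10^{-2}$ and $b/\tau=10^{-3}$, so that $k=2412$.

| Analysis | $2\epsilon'/\alpha$ as $T\to\infty$ |
|---|---|
| Liang *et al.* [1] | at least $5.8\times10^7$ |
| Chien and Li [10] | at least $1.1\times10^4$ |
| Corollary 3.1 | at most $1.21$ |
| Limit $d\to\infty$ in Theorem 4.1 | about $1.0\times10^{-4}$ |

The last row is not a guarantee at this finite dimension. It suggests that the constants in Corollary 3.1 can be reduced substantially.

## VI. Conclusions and Discussions

On a high-dimensional ball, channel noise masks the current update and also erases earlier updates through the projection. We proved a non-asymptotic bound for this effect and determined its exact size and threshold in the limit.

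The results have three limitations. The dimension gain is proved only for the ball. Theorem 4.1 is a worst-case statement, and its converse uses enough devices that clipping is inactive, so particular systems may leak less. Finally, we analyze privacy only. The shrinkage acts like weight decay and also biases training, and the convergence bound of [1] does not account for projection. A joint analysis of accuracy and privacy is left open.

## Appendix A: Important Lemmas

The first lemma is a known property of projections onto strongly convex sets [19].

*Lemma A.1:* $\|\Pi y-\Pi y'\|\le\|y-y'\|/\sqrt{a(y)a(y')}$.

*Proof:* Let $x=\Pi y$ and $x'=\Pi y'$. We have $y-x=(a(y)-1)x$, and $\|x\|=R\ge\|x'\|$ whenever $a(y)>1$. Hence

$$
\langle y-x,x-x'\rangle\ge\tfrac12(a(y)-1)\|x-x'\|^2 .
$$

Adding the symmetric inequality gives $\langle y-y',x-x'\rangle\ge\frac12(a(y)+a(y'))\|x-x'\|^2$. Apply the Cauchy–Schwarz and AM–GM inequalities. ∎

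The second lemma is the shift argument of [6], in the form used in [8], [12].

*Lemma A.2 (Steering):* On a block $B$, let $X$ follow $\psi$ from $x$ and let $X'$ follow $\psi'$ from $x'$. Given constants $m_t\ge0$, start $\hat X$ at $x'$ and set

$$
\hat Y_t=\psi_t'(\hat X_t)+\operatorname{clip}_{\tau_tm_t}\big(\psi_t(X_t)-\psi_t'(\hat X_t)\big)+\tau_tZ_t,\qquad\hat X_{t+1}=\Pi\hat Y_t,
$$

using the noise that drives $X$. Then $\mathsf G(\hat X_{t_1},X'_{t_1})\le(\sum_Bm_t^2)^{1/2}$, and

$$
\|Y_t-\hat Y_t\|=\big(\|\psi_t(X_t)-\psi_t'(\hat X_t)\|-\tau_tm_t\big)_+ . \tag{10}
$$

In particular:

1. If $x=x'$, then $\mathsf G(X_{t_1},X'_{t_1})\le(\sum_Bb_t^2/\tau_t^2)^{1/2}$.
2. If $\psi=\psi'$, then $\mathsf G(X_{t_1},X'_{t_1})\le\|x-x'\|/\sqrt{V_B}$.

*Proof:* The process $\hat X$ is the $\psi'$ recursion with each $Z_t$ shifted by a vector of norm at most $m_t$. That vector depends only on earlier noises, which can be recovered recursively from the earlier shifted noises. Lemma 3.1 and post-processing give the first claim. Identity (10) follows from the definition of clipping.

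For case 1, take $m_t=b_t/\tau_t$, so that $\hat X=X$ throughout. For case 2, let $A_t=\prod_{j=t_0}^t(1+\kappa_j)$ and take $m_t=\|x-x'\|\tau_t/(A_tV_B)$. Induction with (10) gives

$$
\frac{\|Y_t-\hat Y_t\|}{A_t}\le\|x-x'\|\Big(1-\frac1{V_B}\sum_{j=t_0}^t\frac{\tau_j^2}{A_j^2}\Big).
$$

The right side vanishes in the last round, and $\sum_Bm_t^2=\|x-x'\|^2/V_B$. ∎

## Appendix B: Proof of Lemma 3.2

Let $p=d/3$ and $f(x,s)=N^{-p/2}$, where $N=\|x\|^2+R^2+ds/2$. Since $d\ge12$, we have $d-p-2\ge d/2$. The Laplacian in $x$ therefore satisfies

$$
\tfrac12\nabla_x^2f=-\tfrac p2N^{-p/2-1}\Big(d-(p+2)\frac{\|x\|^2}{N}\Big)\le-\tfrac{pd}4N^{-p/2-1}=\partial_sf .
$$

By Itô's formula, $f(x+W_{s'},s-s')$ is a bounded supermartingale for $0\le s'\le s$, where $W$ is a standard Brownian motion. Thus, for $Z\sim\mathcal N(0,I_d)$,

$$
\mathbb E\big(\|x+\sqrt sZ\|^2+R^2\big)^{-p/2}\le\big(\|x\|^2+R^2+ds/2\big)^{-p/2}. \tag{11}
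$$

Run two copies $X,\tilde X$ of (2) from the same point, with the same maps and *independent* noises. Put

$$
N_t=\|X_t-\tilde X_t\|^2+R^2\in[R^2,5R^2],\qquad a_t=a(Y_t),\qquad\tilde a_t=a(\tilde Y_t).
$$

Since $\|Y_t-X_{t+1}\|=R(a_t-1)$, the triangle inequality in $\mathbb R^{d+1}$ gives

$$
\big(\|Y_t-\tilde Y_t\|^2+R^2\big)^{1/2}\le\sqrt{N_{t+1}}+R(a_t+\tilde a_t-2)\le a_t\tilde a_t\sqrt{N_{t+1}} .
$$

The last step uses $R\le\sqrt{N_{t+1}}$ and $a_t+\tilde a_t-1\le a_t\tilde a_t$.

Admissibility implies $\|\psi_t(x)-\psi_t(\tilde x)\|\ge(1-\kappa_t)\|x-\tilde x\|$. Condition on the past and apply (11) with $s=2\tau_t^2$. As $d\tau_t^2=4\gamma_tR^2$, we obtain

$$
\mathbb E\big[(a_t\tilde a_t)^{-p}N_{t+1}^{-p/2}\mid\text{past}\big]\le\big((1-\kappa_t)^2N_t+4\gamma_tR^2\big)^{-p/2}\le(G_tN_t)^{-p/2},
$$

where $G_t=(1-\kappa_t)^2+\frac45\gamma_t$. Iterate over $B$, using $N_{t_0}=R^2$ and $N_{t_1}\le5R^2$. By independence of the copies,

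$$
\Big(\mathbb E\prod_{t\in B}a_t^{-p}\Big)^2=\mathbb E\prod_{t\in B}(a_t\tilde a_t)^{-p}\le5^{p/2}\prod_{t\in B}G_t^{-p/2}.
$$

Take the power $1/(2p)$ and multiply by $\Lambda_B$. ∎

## Appendix C: Proofs of Lemmas 3.3 and 3.4

### A. Proof of Lemma 3.3

**Part 1.** Normalize $\sup u=0$. Let $\mathbb P,\mathbb P'$ be the laws of $X_{t_1}$ started from $x,x'$, and put $m=\|x-x'\|/\sqrt{V_B}$. Lemmas A.2 and 3.1 give $D_\alpha(\mathbb P\|\mathbb P')\le\alpha m^2/2$. Hölder's inequality and $u\le0$ then give

$$
\mathbb E_{\mathbb P}e^u\le e^{(\alpha-1)m^2/2}\big(\mathbb E_{\mathbb P'}e^u\big)^{1-1/\alpha}.
$$

Since $\mathbb E_{\mathbb P'}e^u\ge e^{-\operatorname{osc}(u)}$,

$$
\mathcal T_Bu(x)-\mathcal T_Bu(x')\le\frac{(\alpha-1)m^2}2+\frac{\operatorname{osc}(u)}{\alpha-1}.
$$

The infimum over $\alpha>1$ is $m\sqrt{2\operatorname{osc}(u)}$.

**Part 2.** Put $l=\operatorname{Lip}(u)$. Run the recursion from $x$ and $x'$ with the same maps and the same noise. By Lemma A.1, the endpoints are within distance $\|x-x'\|\sqrt{\Gamma_B\Gamma_B'}$.

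Let $\mathbb E^*$ denote expectation after tilting by $e^{u(X_{t_1})}/\mathbb Ee^{u(X_{t_1})}$. This density is at most $e^{\operatorname{osc}(u)}$. With $U=l\|x-x'\|\sqrt{\Gamma_B\Gamma'_B}$, which is at most $l\|x-x'\|\Lambda_B$,

$$
\mathcal T_Bu(x')-\mathcal T_Bu(x)\le\log\mathbb E^*e^U\le\mathbb E^*(e^U-1)\le e^{l\|x-x'\|\Lambda_B}\,\mathbb E^*U .
$$

By the Jensen and Cauchy–Schwarz inequalities,

$$
\mathbb E^*\sqrt{\Gamma_B\Gamma_B'}\le\big(e^{\operatorname{osc}(u)}\,\mathbb E(\Gamma_B\Gamma_B')^{p/2}\big)^{1/p}\le e^{\operatorname{osc}(u)/p}\beta_p(B).
$$

Subdividing the segment $[x,x']$ removes the factor $e^{l\|x-x'\|\Lambda_B}$. Therefore

$$
\operatorname{Lip}(\mathcal T_Bu)\le e^{\operatorname{osc}(u)/p}\beta_p(B)\,l . \tag{12}
$$

Finally, $\operatorname{osc}(u)\le Dl$. If $l\ge8D/V_B$, part 1 gives $\operatorname{Lip}(\mathcal T_Bu)\le\sqrt{2Dl/V_B}\le l/2$. Otherwise $\operatorname{osc}(u)\le8D^2/V_B$, and (12) gives the same conclusion. ∎

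### B. Proof of Lemma 3.4

**Interpolation.** For $z\in[0,1]$, let $X^z$ use the maps $\psi_t^z=(1-z)\psi_t+z\psi_t'$ before $B_0$, and $\psi_t^z=\psi_t$ on $B_0$. These maps are admissible, and $X^0=X$.

The processes $X^1$ and $X'$ have the same law at the start of $B_0$. Case 1 of Lemma A.2 therefore bounds $\mathsf G(X^1_T,X_T')$ by the first term of the claim. It remains to prove

$$
\mathsf G(X_T^0,X_T^1)\le\tfrac{15}4m,\qquad m\triangleq V_{B_0}^{-1/2}\sum_{j=1}^J2^{1-j}\Lambda_{B_j}\sum_{t\in B_j}b_t . \tag{13}
$$

**Backward recursion.** For bounded measurable $u$, set $u_T^z=u$ and

$$
u_t^z(x)=\log\mathbb E\exp u_{t+1}^z\big(\Pi(\psi_t^z(x)+\tau_tZ_t)\big).
$$

One backward step multiplies the Lipschitz constant by at most $1+\kappa_t$. Apply part 1 of Lemma 3.3 on $B_0$ and the halving property on $B_1,\dots,B_{j-1}$. For $t\in B_j$ with $j\ge1$, this gives

$$
\operatorname{Lip}(u^z_{t+1})\le2^{1-j}\Lambda_{B_j}\sqrt{2\operatorname{osc}(u)/V_{B_0}} .
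$$

On $B_0$, the functions $u_t^z$ do not depend on $z$. Before $B_0$,

$$
\|u_t^z-u_t^{z'}\|_\infty\le\|u_{t+1}^z-u_{t+1}^{z'}\|_\infty+|z-z'|\,b_t\operatorname{Lip}(u^z_{t+1}).
$$

Summing over $t$ yields

$$
\big|\log\mathbb Ee^{u(X_T^z)}-\log\mathbb Ee^{u(X_T^{z'})}\big|\le|z-z'|\,m\sqrt{2\operatorname{osc}(u)} . \tag{14}
$$

**Conversion to GDP.** Fix an event $S$ and let $q(z)=\Pr[X_T^z\in S]$. Every $Y^z_{T-1}$ has a positive density. Hence either $q$ is identically $0$ or $1$, and there is nothing to prove, or $0<q<1$ throughout.

Apply (14) with $e^u=\mathbf 1_S+\delta$. It shows that $q$ is Lipschitz and that, at every point of differentiability and for all $\delta>0$,

$$
|q'|\le m(q+\delta)\sqrt{2\log(1+1/\delta)} .
$$

Suppose $q=F(-x)\le\frac12$, and choose $\delta=q/4$. The Gaussian hazard rate $\chi(x)=F'(x)/F(-x)$ is increasing, with $\chi(x)\ge x$ and $\chi(0)^2=2/\pi$. Thus

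$$
\log\Big(1+\frac4q\Big)\le\log9+\log\frac1{2q}=\log9+\int_0^x\chi\le\Big(\frac\pi2\log9+1\Big)\chi(x)^2\le\frac92\chi(x)^2 .
$$

It follows that $|q'|\le\frac{15}4mF'(x)$, that is, $|(F^{-1}\circ q)'|\le\frac{15}4m$. Where $q>\frac12$, apply the same argument to the complement of $S$. Integrating over $z$ proves (13). ∎

## Appendix D: Upper Bound in Theorem 4.1

The upper bound in part 2 is composition, so assume $\gamma>\kappa$.

Noise in excess of variance $\tau^2$ is an independent Gaussian vector. Condition on it and add it to both $\psi_t$ and $\psi_t'$, which preserves (3). Since $e^{(\alpha-1)D_\alpha}$ is jointly convex, it suffices to treat maps satisfying (3) with $\kappa_t=\kappa$ and $\tau_t=\tau$. Rescale so that $\tau=1$, $b_t=b=\mu_1$ and $R^2=d/(4\gamma)$.

Fix $\gamma'\in(\kappa,\gamma)$, and put

$$
\zeta^*=(1-\kappa)^2+4\gamma',\qquad\rho'=\frac{1+\kappa}{\sqrt{\zeta^*}}<1,\qquad\mu'=b\sqrt{\frac{1+\rho'}{1-\rho'}} .
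$$

No constant below depends on $d$, $T$, the maps or the starting points.

### Step 1: Variance balance

*Lemma D.1:* For each $k$ there is $\xi_k>0$ such that the following holds for all large $d$. For any starting point and admissible maps, there are numbers $v_0=0$ and $v_1,\dots,v_k\in(0,1]$ such that, with $\zeta_t=(1-\kappa)^2v_t+4\gamma'$, the event

$$
a(y)^2\ge\zeta_t/v_{t+1}\quad\text{for all }t<k\text{ and all }y\text{ with }\|y-Y_t\|\le d^{1/4} \tag{15}
$$

has probability at least $1-e^{-\xi_kd}$.

*Proof:* Write $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$, which is half the mean squared distance between independent copies. Set $v_t=\operatorname{Var}(X_t)/R^2$. Admissibility gives

$$
\operatorname{Var}(Y_t)\ge R^2\big((1-\kappa)^2v_t+4\gamma\big).
$$

The vector $Y_t$ is a $C$-Lipschitz function of the noises, with $C=\sqrt k\,2^k$, and $a$ is $1/R$-Lipschitz. Let $\bar a_t=\mathbb Ea(Y_t)$. The Gaussian Poincaré and concentration inequalities [20] give

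$$
\mathbb E(a(Y_t)-\bar a_t)^2\le C^2/R^2,\qquad\Pr[a(Y_t)<\bar a_t-\varepsilon_0]\le e^{-\varepsilon_0^2R^2/(2C^2)} .
$$

Since $Y_t=a(Y_t)X_{t+1}$, we have $\mathbb E\|Y_t-\bar a_tX_{t+1}\|^2\le C^2$. The triangle inequality for $\sqrt{\operatorname{Var}}$ yields

$$
\bar a_t\sqrt{v_{t+1}}\ge\sqrt{(1-\kappa)^2v_t+4\gamma}-C/R .
$$

Choose $\varepsilon_0>0$ so that the square root on the right exceeds $\sqrt{\zeta_t}$ by at least $3\varepsilon_0$ for every $v_t\in[0,1]$. For large $d$, both $C/R$ and $d^{1/4}/R$ are at most $\varepsilon_0$. Then (15) holds whenever $a(Y_t)\ge\bar a_t-\varepsilon_0$ for all $t<k$. A union bound finishes the proof. ∎

Put $\lambda_t=(1+\kappa)\sqrt{v_{t+1}/\zeta_t}$. Since $v_{t+1}\le\zeta_{t+1}/\zeta^*$, the product telescopes:

$$
\prod_{t<j}\lambda_t\le C'\rho'^{\,j},\qquad C'=\sqrt{\zeta^*/(4\gamma')} . \tag{16}
$$

Define $W_0=1$ and $W_{t+1}=\lambda_t^2W_t+1$. We claim that $4(\gamma'-\kappa)W_t\le\zeta_t$. This holds at $t=0$, and inductively

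$$
4(\gamma'-\kappa)W_{t+1}\le(1+\kappa)^2v_{t+1}+4(\gamma'-\kappa)=\zeta_{t+1}-4\kappa(1-v_{t+1})\le\zeta_{t+1}.
$$

Hence $W_t\le\zeta^*/(4(\gamma'-\kappa))=1/(1-\rho'^2)$. As $\sqrt W-\sqrt{W-1}$ decreases in $W$,

$$
b\le\mu'\big(\sqrt{W_t}-\sqrt{W_t-1}\big). \tag{17}
$$

### Step 2: Two uniform estimates

Choose $k_0$ with $C'\rho'^{\,k_0}\le\frac14$. On a block of length $k_0$, we have $\Gamma_B\le\frac14$ on the event (15), and $\Gamma_B\le2^{k_0}$ always. For $p=\xi_{k_0}d/((k_0+2)\log2)$, this gives

$$
\beta_p(B)\le\tfrac14+2^{k_0}e^{-\xi_{k_0}d/p}=\tfrac12 . \tag{18}
$$

By the Markov property, blocks of length $jk_0$ have $\beta_p\le2^{-j}$. Every block has $V_B\ge\frac14$, so $8D^2/(pV_B)$ is bounded independently of $d$ and $j$. Lemma 3.3 shows that blocks of some fixed length are halving. Lemma 3.4 then gives a constant $\bar\mu$ with

$$
\mathsf G(X_T,X_T')\le\bar\mu\quad\text{for all }T\text{ and all large }d. \tag{19}
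$$

Next, drive $X$ and $X'$ by the same noise. Lemma A.1 gives

$$
\|X_{t+1}-X'_{t+1}\|\le\frac{(1+\kappa)\|X_t-X_t'\|+b}{\sqrt{a(Y_t)a(Y_t')}} .
$$

Iterate this $k_0$ times and apply conditional Cauchy–Schwarz with (18). The result is

$$
\mathbb E\|X_{t+k_0}-X'_{t+k_0}\|\le\tfrac12\mathbb E\|X_t-X_t'\|+k_02^{k_0}b .
$$

For $t<k_0$, the distance is at most $k_02^{k_0}b$. Therefore

$$
\sup_t\mathbb E\|X_t-X_t'\|\le M_0\triangleq2k_02^{k_0}b . \tag{20}
$$

### Step 3: Shift allocation

Fix $\varepsilon\in(0,1)$, put $M=M_0/\varepsilon$, and choose $k$ with $2MC'\rho'^{\,k-1}\le\varepsilon$. Let $l=\min\{k,T\}$, and condition on the states $x,x'$ at time $T-l$. By (20), $\|x-x'\|\le M$ with probability at least $1-\varepsilon$. If $l<k$, then $x=x'$.

Fix such a pair, renumber the remaining rounds $0,\dots,l-1$, and apply Lemma D.1 to $X$. Set

$$
\pi_t=\prod_{j=t}^{l-2}\lambda_j,\qquad m_t=\frac{\mu'\pi_t}{\sqrt{W_{l-1}}},\qquad z_t=\mu'\sqrt{W_t}-m_tW_t .
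$$

The recursion for $W$ gives $\pi_t^2W_t=\sum_{j\le t}\pi_j^2$. Hence $\sum_tm_t^2=\mu'^2$, $z_t\ge0$ and $z_{l-1}=0$. By (17), $b-m_0\le z_0$, and for $t\ge1$,

$$
\lambda_{t-1}z_{t-1}+b-m_t=\mu'\sqrt{W_t-1}+b-m_tW_t\le z_t . \tag{21}
$$

Use these $m_t$ in Lemma A.2. We claim that, on the event (15),

$$
\|Y_t-\hat Y_t\|\le z_t+2\|x-x'\|\prod_{j<t}\lambda_j . \tag{22}
$$

For $t=0$, this follows from (10). The right side of (22) is bounded independently of $d$, so it is at most $d^{1/4}$ for large $d$. If (22) holds at $t-1$, then (15) applies to both $Y_{t-1}$ and $\hat Y_{t-1}$, and Lemma A.1 gives

$$
\|\psi_t(X_t)-\psi_t'(\hat X_t)\|\le\lambda_{t-1}\|Y_{t-1}-\hat Y_{t-1}\|+b .
$$

Together with (10) and (21), this proves (22) at $t$.

By (16), the right side of (22) is at most $\varepsilon$ when $t=l-1$. Increasing $m_{l-1}$ by $\varepsilon$ therefore makes $\hat X_l=X_l$ on the event (15), at total cost at most $\mu'+\varepsilon$. Average over $(x,x')$ using concavity. For all large $d$, all $T$ and all events $S$,

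$$
\Pr[X_T\in S]\le F\big(F^{-1}(\Pr[X_T'\in S])+\mu'+\varepsilon\big)+2\varepsilon . \tag{23}
$$

### Step 4: Rényi divergence

For $s\ge0$, let $\mathsf H(s)=\sup_S\{\Pr[X_T\in S]-s\Pr[X_T'\in S]\}$. By the Neyman–Pearson lemma, the same quantity for $\mathcal N(\mu,1)$ and $\mathcal N(0,1)$ is

$$
\mathsf H_\mu(s)=\sup_{q\in[0,1]}\big\{F(F^{-1}(q)+\mu)-sq\big\}.
$$

Apply the identity $x^\alpha=\alpha(\alpha-1)\int_0^\infty s^{\alpha-2}(x-s)_+\,ds$ to the likelihood ratio. By (19) and (23),

$$
\begin{aligned}
e^{(\alpha-1)D_\alpha(X_T\|X_T')}&=\alpha(\alpha-1)\int_0^\infty s^{\alpha-2}\,\mathsf H(s)\,ds\\
&\le\alpha(\alpha-1)\int_0^\infty s^{\alpha-2}\min\big\{\mathsf H_{\bar\mu}(s),\ \mathsf H_{\mu'+\varepsilon}(s)+2\varepsilon\big\}\,ds .
\end{aligned}
$$

The function $s^{\alpha-2}\mathsf H_{\bar\mu}(s)$ is integrable and does not depend on $\varepsilon$. Take the supremum over $T$, let $d\to\infty$, and then let $\varepsilon\to0$. Dominated convergence gives

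$$
\limsup_{d\to\infty}\sup_T\mathcal E_d(T)\le\alpha\mu'^2/2 .
$$

Letting $\gamma'\uparrow\gamma$ proves the upper bound in (7). ∎

## Appendix E: Lower Bound in Theorem 4.1

Take $r=Q=\eta=1$, unit gains, $L=\kappa$, $\tau_t=1$, $b=\mu_1$ and $R^2=d/(4\gamma)$. Choose any $n\ge\kappa D/b$ and set $c=nb/2$. Then $c\ge\kappa R$, and $n\to\infty$ as $d\to\infty$.

Put $\bar\kappa=\min\{\kappa,\gamma\}$. Every user other than $i^*$ has the loss

$$
\ell(\theta)=\frac{\bar\kappa}2\Big(-\theta_1^2+\sum_{j\ge2}\theta_j^2\Big).
$$

User $i^*$ has the loss $-c\theta_1$ in one dataset and $c\theta_1$ in the other. All losses are $L$-smooth, and clipping changes no gradient on $\mathcal K$. With $\kappa^{(n)}=\bar\kappa(1-1/n)$, the recursion is

$$
Y_{t,1}=(1+\kappa^{(n)})X_{t,1}\pm\frac b2+Z_{t,1},\qquad Y_{t,j}=(1-\kappa^{(n)})X_{t,j}+Z_{t,j}\quad(j\ge2).
$$

Start at $(0,R,0,\dots,0)$, fix $T$, and let $d\to\infty$. The first coordinate stays bounded in probability, because projection does not increase its absolute value. If $\|X_t\|/R\to1$ in probability, then the law of large numbers gives

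$$
\|Y_t\|^2/R^2\to A^2\triangleq(1-\bar\kappa)^2+4\gamma\ge(1+\bar\kappa)^2>1 .
$$

Hence $a(Y_t)\to A$ and $\|X_{t+1}\|/R\to1$. By induction, this holds in every round. With $\bar\rho=(1+\bar\kappa)/A$, Slutsky's theorem shows that $AX_{T,1}$ converges in law to

$$
\mathcal N\Big(\pm\frac b2\sum_{j<T}\bar\rho^{\,j},\ \sum_{j<T}\bar\rho^{\,2j}\Big).
$$

Rényi divergence does not increase under post-processing and is lower semicontinuous under weak convergence [21]. Therefore

$$
\liminf_{d\to\infty}\mathcal E_d(T)\ge\frac{\alpha\mu_1^2}2\cdot\frac{\big(\sum_{j<T}\bar\rho^{\,j}\big)^2}{\sum_{j<T}\bar\rho^{\,2j}} .
$$

If $\gamma>\kappa$, then $\bar\rho=\rho$, and the last ratio tends to $(1+\rho)/(1-\rho)$ as $T\to\infty$. If $\gamma\le\kappa$, then $A=1+\gamma$ and $\bar\rho=1$, so the ratio equals $T$. ∎
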